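\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\title{A Short Convergence Proof for the\\ Fully Adaptive Steepest Descent Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short self-contained proof of the $O(1/k)$ rate of Gabidullina's fully
adaptive steepest descent method (ASDM) for pseudo-convex minimization. One lemma
on rejected step-sizes and one telescoping sum cover both step-size rules of the
method at once. The proof does not need a bounded level set. It also shows that
the optimality gaps are summable, so the rate is in fact $o(1/k)$. Separately, we
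make precise where the smoothness hypothesis has to hold.

\medskip
\noindent{\bf Keywords:} pseudo-convex function, steepest descent, adaptive
step-size, backtracking, rate of convergence

\noindent{\bf MSC classes:} 90C30, 65K05
\end{abstract}

\section{Introduction}

The steepest descent method goes back to Cauchy, and its variants differ mainly
in the choice of the step-size. Since the work of Armijo \cite{Armijo}, a standard
choice has been to shrink a trial step until the objective decreases enough. We
recall only the results closest to our subject.

In \cite{Gab21}, Gabidullina introduced ASDM. The method rescales the
antigradient by means of an adaptive parameter and then applies one of two
backtracking rules from \cite{Gab19}. The main result, \cite[Theorem~3.4]{Gab21},
is the rate $O(1/k)$ for pseudo-convex functions under a one-sided smoothness
hypothesis called Condition~A. Its proof rests on seven auxiliary results
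(Lemmas 2.1--2.3, 3.1, 3.2 and Theorems 3.2, 3.3 there), five of which are quoted
from \cite{Gab19}. We know of no other proof of this theorem.

In \cite{Burachik} and \cite{Kiwiel}, the squared distance to a minimizer was used
to prove convergence of steepest descent with inexact line search, for convex and
quasiconvex functions respectively, without bounded level sets.

In \cite[Theorem~1]{Guminov}, Guminov and Gasnikov telescoped this distance to get
the rate $O(1/k)$ for a fixed step and a Lipschitz gradient. Their objectives are
weakly quasi-convex in the sense of \cite{Hardt}, which is a global form of
inequality~(\ref{eq:theta}) below.

In \cite{Lee}, Lee and Wright used the same sum for convex functions with a
Lipschitz gradient, allowing a line search. They deduced the rate $o(1/k)$ from
the fact that the gaps are monotone and summable.

In \cite{Thang} and \cite{Musat}, other adaptive step-sizes were shown to become
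constant after finitely many iterations. The same effect is described for ASDM in
\cite[Section~3]{Gab21}, but the rate is not derived from it there.

Our contribution is a simpler proof of \cite[Theorem~3.4]{Gab21}. Neither the
stabilization of the step nor the telescoping sum is new. The point is that
together they make the chain of auxiliary estimates unnecessary. The only
quantitative fact needed about backtracking is that it cannot occur once the
adaptive parameter reaches the constant of Condition~A. We make no case
distinction between the two rules or between the two forms of the direction, and
we use no lemma on nonlinear recurrences. No result of another paper is used in
the proofs.

One point in the original statement needs care. It imposes Condition~A on a convex
set $D$ and asks only that $D$ contain the minimizers, whereas its proof uses the
hypotheses along the whole run of the method. We prove the theorem when $D$
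contains the initial level set, and the same proof applies when $D$ contains all
points visited by the method. We then extend it to every $D$ with the minimizers
in its interior. An example shows that without some such proviso the statement is
false.

Section~2 contains the definitions and the lemma. Section~3 states the algorithm,
proves the rate (Theorem~\ref{thm:main}) and then discusses the hypotheses.
Section~4 concludes.

\section{Definitions and Preliminaries}

We consider the problem
\begin{equation}\label{eq:problem}
\min_{x\in\mathbb R^n} f(x),
\end{equation}
where $f:\mathbb R^n\to\mathbb R$ is continuously differentiable and attains its
minimum $f^*$. We write $X^*$ for the set of minimizers and
$M(f,x)=\{y: f(y)\le f(x)\}$ for a level set. The norm is Euclidean. The numbers
$v\ge2$ and $\beta\in(0,1)$ are fixed throughout, and
$\eta=(1-\beta)^{1/(v-1)}$.

\begin{definition}[pseudo-convexity]
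The function $f$ is pseudo-convex on a convex set $D$ if, for $x,y\in D$, the
inequality $\langle\nabla f(x),y-x\rangle\ge0$ implies $f(y)\ge f(x)$.
\end{definition}

\begin{definition}[Condition A]
The function $f$ satisfies Condition~A on a convex set $D$, with constant $\mu>0$,
if for all $x,y\in D$ and $\alpha\in[0,1]$
\[
f(x+\alpha(y-x))\ge(1-\alpha)f(x)+\alpha f(y)-\alpha(1-\alpha)\mu\|x-y\|^v .
\]
\end{definition}

Subtracting $f(x)$, dividing by $\alpha$ and letting $\alpha\downarrow0$ gives the
known differential form of this condition:
\begin{equation}\label{eq:descent}
\langle\nabla f(x),x-y\rangle\le f(x)-f(y)+\mu\|x-y\|^v,\qquad x,y\in D.
\end{equation}

\begin{definition}[$\varepsilon$-normalized direction]
Let $\varepsilon>0$. A vector $s\ne0$ is $\varepsilon$-normalized at $x$ if
\[
q:=-\langle\nabla f(x),s\rangle\ge\varepsilon\|s\|^v .
\]
\end{definition}

For such a direction put $\varphi(t)=(f(x)-f(x+ts))/t$, $t>0$. The function
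$\varphi$ is continuous and tends to $q$ as $t\downarrow0$. In this notation
(\ref{eq:descent}) reads
\begin{equation}\label{eq:ray}
q\le\varphi(t)+\mu t^{v-1}\|s\|^v\qquad\text{whenever } x,\ x+ts\in D.
\end{equation}
The two rules of \cite{Gab21} accept a step-size $t$ when, respectively,
\begin{align}
\text{Rule 1:}\qquad &\varphi(t)\ge\beta q,\label{eq:rule1}\\
\text{Rule 2:}\qquad &\varphi(t)\ge\beta\varepsilon\|s\|^v.\label{eq:rule2}
\end{align}
Since (\ref{eq:rule1}) implies (\ref{eq:rule2}), under either rule \emph{an
accepted step-size satisfies (\ref{eq:rule2}) and a rejected one violates
(\ref{eq:rule1})}. This is all we use about the rules. In particular, every small
enough $t$ is accepted, and an accepted step strictly decreases $f$.

The lemma below uses the intermediate value argument familiar from the existence
proof for Wolfe steps \cite[Lemma~3.1]{Nocedal}.

\begin{lemma}[rejected step-sizes]\label{lem:reject}
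Let $f$ satisfy Condition~A on $D\supseteq M(f,x)$, and let $s$ be
$\varepsilon$-normalized at $x$. If $t>0$ is rejected, then
$(1-\beta)\varepsilon<\mu t^{v-1}$. In particular, $t=\eta$ can be rejected only
if $\varepsilon<\mu$.
\end{lemma}

\begin{proof}
We have $\varphi(t)<\beta q<\varphi(0+)$, so $\varphi(u)=\beta q>0$ for some
$u\in(0,t)$. Then $x+us\in M(f,x)\subseteq D$, and (\ref{eq:ray}) gives
\[
(1-\beta)\varepsilon\|s\|^v\le(1-\beta)q\le\mu u^{v-1}\|s\|^v
<\mu t^{v-1}\|s\|^v .\qedhere
\]
\end{proof}

\section{The Algorithm and its Convergence}

We state ASDM with the two cases in its choice of direction merged into one
formula.

\medskip
\noindent{\bf Algorithm.}

\noindent Step 0. Choose $x_0\in\mathbb R^n$, $\varepsilon_0>0$ and one of the two
rules. Put $k=0$.

\noindent Step 1. Compute $g_k=\nabla f(x_k)$ and stop if $g_k=0$. Otherwise put
\[
s_k=-g_k/m_k,\qquad m_k=\max\{1,\ \varepsilon_k\|g_k\|^{v-2}\}.
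\]
Step 2. Find the least integer $i_k\ge1$ such that the rule accepts
$\lambda_k=\eta^{i_k}$ for $x=x_k$, $s=s_k$, $\varepsilon=\varepsilon_k$.

\noindent Step 3. Put $x_{k+1}=x_k+\lambda_ks_k$.

\noindent Step 4. Put $\varepsilon_{k+1}=(1-\beta)^{1-i_k}\varepsilon_k$, increase
$k$ by one and return to Step~1.

\medskip
The direction $s_k$ is $\varepsilon_k$-normalized, because
\[
\varepsilon_k\|s_k\|^v\le\|g_k\|^2/m_k^{v-1}\le\|g_k\|^2/m_k
=-\langle g_k,s_k\rangle .
\]
Hence Step~2 terminates, and the gaps $a_k=f(x_k)-f^*$ strictly decrease. Each
iteration is a gradient step:
\[
x_{k+1}=x_k-h_kg_k,\qquad h_k=\lambda_k/m_k\in(0,1).
\]

If $f$ is pseudo-convex on $D\supseteq X^*$ and the method stops at a point of
$D$, that point solves (\ref{eq:problem}). As in \cite{Gab21}, we therefore
consider infinite runs. Let $p_k^*$ be a point of $X^*$ nearest to $x_k$, and let
$r_k=\|x_k-p_k^*\|$.

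\begin{theorem}[sublinear rate of ASDM]\label{thm:main}
Suppose that
\begin{itemize}
\item[(a)] $f$ satisfies Condition~A on a convex set $D\supseteq M(f,x_0)$;
\item[(b)] there is $\theta>0$ such that for all $k$
\begin{equation}\label{eq:theta}
\theta\,(f(x_k)-f^*)\le\langle\nabla f(x_k),x_k-p_k^*\rangle ;
\end{equation}
\item[(c)] there is $\gamma>0$ such that $\|\nabla f(x_k)\|\le\gamma$ for all $k$.
\end{itemize}
Then, under either rule, $C:=\sum_{k\ge0}(f(x_k)-f^*)$ is finite and
\[
f(x_k)-f^*\le\frac{C}{k+1}\qquad\text{for all }k\ge0 .
\]
Moreover, $f(x_k)-f^*=o(1/k)$.
\end{theorem}

\begin{proof}
(i) If $i_k>1$, then $\varepsilon_k<\mu$ by Lemma~\ref{lem:reject}, and
$\varepsilon_{k+1}\ge\varepsilon_k/(1-\beta)$. As $\varepsilon_k$ never decreases,
this happens only finitely often. So $\lambda_k$ and $\varepsilon_k$ are
eventually constant, and (c) gives $h:=\inf_k h_k>0$.

(ii) Put $B=1+\mu/(\beta\varepsilon_0)$. For the accepted step-size
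$\lambda_k<1$, inequalities (\ref{eq:ray}) and (\ref{eq:rule2}) give
$q\le\varphi(\lambda_k)+\mu\|s_k\|^v\le B\varphi(\lambda_k)$. Multiplying by
$\lambda_k$, we get
\[
h_k\|g_k\|^2\le B(a_k-a_{k+1}).
\]

(iii) By (\ref{eq:theta}), (ii) and $h\le h_k<1$,
\begin{align*}
r_{k+1}^2\le\|x_{k+1}-p_k^*\|^2
&=r_k^2-2h_k\langle g_k,x_k-p_k^*\rangle+h_k^2\|g_k\|^2\\
&\le r_k^2-2\theta h\,a_k+B(a_k-a_{k+1}).
\end{align*}
Summing over $k$ yields
\begin{equation}\label{eq:sum}
C\le\frac{r_0^2+Ba_0}{2\theta h}.
\end{equation}
Since $a_k$ decreases, $(k+1)a_k\le C$ and $ka_k\le2\sum_{j\ge k/2}a_j\to0$.
\end{proof}

This completes the proof of the rate. The rest of the section compares
Theorem~\ref{thm:main} with the original statement.

\begin{remark}[the original hypotheses]
Theorem~3.4 of \cite{Gab21} assumes pseudo-convexity and Condition~A on a convex
set $D\supseteq X^*$ (its hypothesis (b4)), inequality (\ref{eq:theta}) (c4), a
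bounded gradient on $D$ (d4), and a bounded set $M(f,x_0)$ (e4). For
$D\supseteq M(f,x_0)$ these imply (a)--(c), and neither (e4) nor pseudo-convexity
is needed. This includes the choices $D=\mathbb R^n$ and $D=M(f,x_0)$ named in
\cite{Gab21}.

The proof applies equally if $D$ contains $x_0$ and all trial points
$x_k+\eta^is_k$, $1\le i\le i_k$. Indeed, the point $x+us$ in
Lemma~\ref{lem:reject} then lies in $D$ by convexity. If (c4) is read as a
condition at one fixed minimizer $x^*$, the proof holds with $p_k^*=x^*$ for
all~$k$.
\end{remark}

\begin{remark}[an explicit constant]
Let $\bar\varepsilon=\max\{\varepsilon_0,\mu/(1-\beta)\}$. By Step~4, the number
$t=\lambda_k/\eta\le1$ satisfies $t^{v-1}=\varepsilon_k/\varepsilon_{k+1}$. If
$i_k>1$, this step-size was rejected, and Lemma~\ref{lem:reject} gives
$\varepsilon_{k+1}<\mu/(1-\beta)$. Hence $\varepsilon_k\le\bar\varepsilon$ and
$\lambda_k\ge\eta\varepsilon_k/\bar\varepsilon$ for all $k$. In (\ref{eq:sum}) we
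therefore have
$h\ge(\eta/\bar\varepsilon)\min\{\varepsilon_0,\gamma^{2-v}\}$.
The resulting constant is proportional to $\theta^{-1}$, while that of
\cite{Gab21} is proportional to $\theta^{-2}$.
\end{remark}

It remains to consider sets $D$ that do not contain the run of the method. The
statement in \cite{Gab21} allows them, although its proof does not treat them. The
next result covers, in particular, every open convex $D\supseteq X^*$.

\begin{corollary}[Condition A near the minimizers]
Let $f$ satisfy Condition~A on a convex set $D$ whose interior contains $X^*$. If
(b) holds and $M=M(f,x_0)$ is bounded, then the conclusions of
Theorem~\ref{thm:main} hold.
\end{corollary}

\begin{proof}
The iterates lie in the compact set $M$, so (c) holds. It suffices to show that
$a_k\to0$. Indeed, $f-f^*$ is bounded away from zero on the compact set
$M\setminus\operatorname{int}D$. So $M(f,x_K)\subseteq D$ for some $K$, and
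Theorem~\ref{thm:main} applies to the run started from $x_K$ and $\varepsilon_K$.

Suppose that $\inf_k a_k>0$. Since $r_k$ is bounded, (\ref{eq:theta}) gives
$\|g_k\|\ge c$ for some $c>0$ and all $k$. By uniform continuity near $M$, there
is $\rho>0$ such that $\|\nabla f(y)-g_k\|\le(1-\beta)c$ whenever
$\|y-x_k\|\le\rho$. If $\varepsilon_k\ge\gamma\rho^{1-v}$, then $\|s_k\|\le\rho$,
because $\varepsilon_k\|s_k\|^v\le q=\|g_k\|\|s_k\|$. The mean value theorem then
gives $\varphi(\eta)\ge q-(1-\beta)c\|s_k\|\ge\beta q$, so $i_k=1$. Thus
argument~(i) applies with $\gamma\rho^{1-v}$ in place of $\mu$, and $h>0$. Now
$\lambda_k\ge h$ and $\|s_k\|\ge hc$, so (\ref{eq:rule2}) gives
$a_k-a_{k+1}\ge\beta\varepsilon_0h(hc)^v$ for all $k$. This contradicts $a_k\ge0$.
\end{proof}

\begin{example}[the inclusion $X^*\subseteq D$ alone is not enough]
Take $n=1$, $v=2$, $\beta=\eta=1/2$, $\varepsilon_0=4$ and $x_0=1$. We first
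prescribe a run and then construct $f$. Let $h_k$ be the largest integer power of
$2$ not exceeding $1/(8(k+1))$, and let $h_{-1}=1/8$. Then
$h_k\in\{h_{k-1},h_{k-1}/2\}$. Put
\[
x_{k+1}=\frac{1-h_k}{1+h_k}\,x_k,\qquad y_k=2x_{k+1}-x_k .
\]
Since $\sum h_k=\infty$, both sequences tend to $0$. Since
$x_{k+1}^2\ge(1-4h_k)x_k^2$,
\begin{equation}\label{eq:slow}
x_k^2\ge\prod_{j=1}^k\Bigl(1-\frac1{2j}\Bigr)
\ge\frac12\prod_{j=2}^k\sqrt{\frac{j-1}{j}}=\frac1{2\sqrt k},\qquad k\ge1.
\end{equation}
Choose $\delta_k>0$ so that the intervals $[x_k-\delta_k,x_k+\delta_k]$ are
disjoint and contain no $y_j$, except possibly at their centres. Let
$\psi(u)=u(1-u^2)^2$ for $|u|\le1$ and $\psi(u)=0$ otherwise, and define
\[
f(x)=\frac{x^2}{2}+\sum_{k\ge0}x_{k+1}\delta_k\,
\psi\Bigl(\frac{x-x_k}{\delta_k}\Bigr).
\]
We have $-4/5\le\psi'\le1$, and $x>x_{k+1}$ on the $k$th interval. Hence
$1/5\le f'(x)/x\le2$ for $x\ne0$. So $f$ is continuously differentiable and
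pseudo-convex on $\mathbb R$, its level sets are bounded, and $X^*=\{0\}$. On
$D=[-1,0]$ it equals $x^2/2$, so there it satisfies Condition~A with $\mu=1/2$ and
has a bounded derivative. It also equals $x^2/2$ at every $x_k$ and $y_k$, while
$g_k=f'(x_k)=x_k+x_{k+1}$. Thus (\ref{eq:theta}) holds with $\theta=1$, and
\[
x_k-h_kg_k=x_{k+1},\qquad x_k-2h_kg_k=y_k .
\]

We check by induction that ASDM generates $x_k$, with
$\varepsilon_k=1/(2h_{k-1})$. As $\varepsilon_k\ge1$, both rules accept a trial
point $y<x_k$ exactly when $f(x_k)-f(y)\ge g_k(x_k-y)/2$. If $f(y)=y^2/2$, this
means $y\ge x_{k+1}$. The first trial point is $x_k-h_{k-1}g_k$. If
$h_k=h_{k-1}$, it is $x_{k+1}$ and is accepted. Otherwise it is $y_k$ and is
rejected, the second trial point $x_{k+1}$ is accepted, and $\varepsilon_k$
doubles. This completes the induction. All of (b4)--(e4) hold, yet
$f(x_k)-f^*\ge1/(4\sqrt k)$ by (\ref{eq:slow}).
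\end{example}

\section{Conclusions}

The rate of ASDM follows from three facts. The method backtracks only finitely
often, each accepted step achieves a fixed fraction of the decrease predicted by
the gradient, and the squared distances to the solution set telescope. The
argument is the same for both rules, needs no bounded level set, and gives
$o(1/k)$. When the level set is bounded, it is enough to assume Condition~A on a
convex neighbourhood of the solution set, but not on an arbitrary convex set
containing it.

\begin{thebibliography}{99}

\bibitem{Armijo} Armijo, L.: Minimization of functions having Lipschitz continuous
first partial derivatives. Pacific J. Math. 16, 1--3 (1966)

\bibitem{Gab21} Gabidullina, Z.R.: A fully adaptive steepest descent method.
arXiv:2108.05027 (2021)

\bibitem{Gab19} Gabidullina, Z.R.: Adaptive conditional gradient method.
J. Optim. Theory Appl. 183, 1077--1098 (2019) doi:10.1007/s10957-019-01585-w.
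Cited here as quoted in \cite{Gab21}

\bibitem{Burachik} Burachik, R., Gra\~na Drummond, L.M., Iusem, A.N.,
Svaiter, B.F.: Full convergence of the steepest descent method with inexact line
searches. Optimization 32(2), 137--146 (1995)

\bibitem{Kiwiel} Kiwiel, K.C., Murty, K.: Convergence of the steepest descent
method for minimizing quasiconvex functions. J. Optim. Theory Appl. 89(1),
221--226 (1996)

\bibitem{Guminov} Guminov, S., Gasnikov, A.: Accelerated methods for
$\alpha$-weakly-quasi-convex optimization problems. arXiv:1710.00797 (2017);
later version with I.~Kuruzov

\bibitem{Hardt} Hardt, M., Ma, T., Recht, B.: Gradient descent learns linear
dynamical systems. arXiv:1609.05191 (2016)

\bibitem{Lee} Lee, C.-p., Wright, S.J.: First-order algorithms converge faster
than $O(1/k)$ on convex problems. arXiv:1812.08485 (2018)

\bibitem{Thang} Thang, T.N., Hai, T.N.: Self-adaptive algorithms for quasiconvex
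programming and applications to machine learning. arXiv:2212.06379 (2022)

\bibitem{Musat} Mu\c{s}at, A.-A., Boumal, N.: Gradient descent avoids strict
saddles with a simple line-search method too. arXiv:2507.13804 (2025)

\bibitem{Nocedal} Nocedal, J., Wright, S.J.: Numerical Optimization, 2nd edn.
Springer, New York (2006)

\end{thebibliography}
\end{document}
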